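# When the Nested Dirichlet Process Separates Two Identical Populations

Claude

*Autonomous unpublished manuscript*

The nested Dirichlet process (NDP) is used to decide which centers in a study share an outcome distribution, and its best-known defect is a tendency to merge centers that differ. We show that with a fixed number of centers and fixed within-center precision it can also fail in the opposite direction. For unit-variance normal location mixtures with a polynomially tailed baseline measure, we construct a mixing distribution with $\int\exp\{|\theta|/\log^5(e+|\theta|)\}\,dG_0<\infty$ under which two or more identical centers are declared pairwise different, with posterior probability tending to 1 along a subsequence of sample sizes. Each center's density is nevertheless estimated at a nearly parametric rate. The tail of this example is optimal up to logarithmic factors in the exponent: in the same model, the partition of the centers is recovered whenever every true mixing distribution satisfies $\int\exp\{|\theta|\log^8(e+|\theta|)\}\,dG_0<\infty$. For the conjugate normal and normal inverse-gamma specifications, we show that the subsequential failure occurs for a topologically generic mixing distribution, without control of its tails.

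KEY WORDS: Bayes factor; Clustering; Dirichlet process mixture; Homogeneity; Nonparametric Bayes; Posterior inconsistency.

## 1. INTRODUCTION

The nested Dirichlet process (NDP) of Rodríguez, Dunson, and Gelfand (2008) gives positive prior probability to exact ties among a collection of random distributions. It therefore clusters hospitals, states, or other centers according to their whole outcome distributions. In their simulations (sec. 5.1), the posterior finds the right grouping once the within-center sample size $n$ is large enough. That finding was empirical, and we ask how far it extends.

Later work has concentrated on false merging. Camerlenghi, Dunson, Lijoi, Prünster, and Rodríguez (2019) showed that a single latent value shared by two centers forces their distributions to coincide. Alternatives designed to avoid this degeneracy include the semi-hierarchical Dirichlet process (Beraha, Guglielmi, and Quintana 2021), the hidden hierarchical Dirichlet process (Lijoi, Prünster, and Rebaudo 2023), and the common atoms model (Denti, Camerlenghi, Guindani, and Mira 2023).

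False separation is less well understood. For two centers it is governed by the Bayes factor of one Dirichlet process (DP) mixture against two independent ones, a statistic also proposed by Borgwardt and Ghahramani (2009). When the centers are identical, both models contain the truth and both are infinite-dimensional, so arguments based on Kullback–Leibler support do not choose between them. Beraha et al. (2021, app. B) left the corresponding question open for their model, which has independent DPs as a boundary case. One expects the pooled model to win, because it has to learn the common density only once.

We show that this expectation can be wrong. An observation far from all others must open a new mixture component. The prior probability of doing so is about $\beta/n$ within its own center, but only $\beta/(2n)$ after two centers are pooled, where $\beta$ is the precision. Every isolated observation thus doubles the odds in favor of separation. Slightly more than order $\log n$ of them can outweigh the benefit of pooling, and tails slightly heavier than exponential leave room for that many. We also prove that, for normal location mixtures with a polynomially tailed baseline measure, no mechanism causes failure when the tails are slightly lighter than exponential.

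Section 2 sets out the model and Section 3 states the results. The counterexamples are built in Section 4, and the consistency theorem is proved in Section 5 from estimates collected in two appendixes. Section 6 lists what remains open.

## 2. THE NESTED DIRICHLET PROCESS MIXTURE

There are $J\ge2$ centers with $n$ observations each, and $J$ is fixed as $n\to\infty$. Writing $f_G=\int p(\cdot\mid\theta)\,G(d\theta)$, the model is
$$y_{ij}\mid G_j\overset{\text{ind}}{\sim} f_{G_j},\qquad G_j\mid Q\overset{\text{iid}}{\sim}Q,\qquad Q\sim\mathsf{DP}(\alpha\,\mathsf{DP}(\beta H)).$$
The precision $\beta>0$ and the baseline measure $H$ are fixed. The precision $\alpha>0$ is fixed or has a proper prior. Let $\phi$ be the standard normal density and $\phi_\theta=\phi(\cdot-\theta)$. We consider three specifications.

- **(A)** The kernel is $\phi_\theta$, and $H$ has a density $h$ with $c(1+|\theta|)^{-r}\le h(\theta)\le C(1+|\theta|)^{-r}$ for some $r>1$. Any Student $t$ distribution qualifies.
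- **(B)** The kernel is $\phi_\theta$ and $H$ is normal.
- **(C)** The kernel is $\mathsf N(\mu,\sigma^2)$ with $\theta=(\mu,\sigma^2)$, and $H$ is normal inverse-gamma. This is the specification in the simulations of Rodríguez et al. (2008).

Let $\Pi_\gamma=\mathsf{DP}(\gamma H)$. For $\mathbf z=(z_1,\dots,z_N)$ put $f(\mathbf z)=\prod_i f(z_i)$ and $m_\gamma(\mathbf z)=\int f_G(\mathbf z)\,\Pi_\gamma(dG)$. We omit the subscript when $\gamma=\beta$. The ties among $G_1,\dots,G_J$ define a partition $\rho$ of the centers. If $\mathbf y_S$ denotes the pooled data of the centers in $S$, then
$$\mathbb P(\rho\mid\mathbf y)\propto \mathbb P(\rho)\prod_{S\in\rho}m(\mathbf y_S).\tag{1}$$
The prior probabilities $\mathbb P(\rho)$ are positive and free of $n$, and we use nothing else about them.

Let $q(\mathbf z)=\int\prod_ip(z_i\mid\theta)\,H(d\theta)$, and let $(\gamma)_N$ be the rising factorial. Lo's (1984) formula is
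$$(\gamma)_N\,m_\gamma(\mathbf z)=\sum_\pi\gamma^{|\pi|}\prod_{B\in\pi}(|B|-1)!\,q(\mathbf z_B),\tag{2}$$
where $\pi$ ranges over the partitions of $\{1,\dots,N\}$. Because a DP is a normalized gamma process (Ferguson 1973), independent variables $G\sim\Pi_\gamma$, $G'\sim\Pi_{\gamma'}$, and $V\sim\mathsf{beta}(\gamma,\gamma')$ satisfy
$$VG+(1-V)G'\sim\Pi_{\gamma+\gamma'}.\tag{3}$$

Throughout,
$$L=\log n,\qquad\lambda=\log\log n,\qquad d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2 .$$
Positive constants $c,C$ may change from line to line. They may depend on $J$, the prior, and the true distributions, but not on $n$. Inequalities are asserted for large $n$. "Whp" means with probability tending to 1 under the true distribution of the data.

## 3. THE LIMITS OF DISTRIBUTIONAL CLUSTERING

### 3.1 Main Results

For real $a$, let $\mathcal G_a$ be the class of distributions $G$ on $\mathbb R$ such that
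$$\int\exp\{|\theta|\log^a(e+|\theta|)\}\,G(d\theta)<\infty .$$
Let $\rho_{\rm sep}$ be the partition that places every center in its own cluster.

**Theorem 1.** There are $G_0\in\mathcal G_{-5}$ and integers $n_k\to\infty$ with the following property. Take any $J\ge2$ and any prior of type (A), and let all observations be iid from $f_0=f_{G_0}$. Then, along $n=n_k$, whp
$$\mathbb P(\rho=\rho_{\rm sep}\mid\mathbf y)\ge1-n^{-\log\log n}.$$
At the same time, for some $C$ and along the full sequence of sample sizes,
$$\mathbb P\Big(\max_jd_H(f_{G_j},f_0)>L^C/\sqrt n\ \Big|\ \mathbf y\Big)\to0\quad\text{in probability}.$$

**Theorem 2.** Take a prior of type (A). Let the centers be sampled independently, center $j$ iid from $f_{G_{0j}}$ with $G_{0j}\in\mathcal G_8$. Let $\rho_0$ be the partition defined by the ties among $G_{01},\dots,G_{0J}$. Then whp
$$\mathbb P(\rho=\rho_0\mid\mathbf y)\ge1-n^{-1/(9J)}.$$

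In particular, under (A) the condition $\int e^{|\theta|^p}dG_{0j}<\infty$ guarantees consistent clustering if $p>1$, and does not if $0<p<1$. Theorem 2 places no other condition on the mixing distributions. They may be finite, continuous, or singular, and different ones may share atoms.

The next result shows that the failure is not caused by the heavy-tailed baseline measure.

**Theorem 3.** Fix $J\ge2$ and a prior of type (A), (B), or (C). Let $u_n(G_0)$ be the expectation of $\mathbb P(\rho=\rho_{\rm sep}\mid\mathbf y)$ when all observations are iid from $f_{G_0}$. Then $\{G_0:\limsup_nu_n(G_0)=1\}$ is a dense $G_\delta$ set in the weak topology.

### 3.2 Comparison With Earlier Results

Consistency under homogeneity is known for some other Bayesian two-sample tests, including truncated Pólya trees (Holmes, Caron, Griffin, and Stephens 2015) and mixtures over a finite shared set of kernels (Lock and Dunson 2015).

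For DP location mixtures, the closest results we know are the upper bound on the marginal likelihood of Hairault, Robert, and Rousseau (2022) and the lower bound of Ascolani (2026). These concern a true mixture with finitely many components, say $k$, and a compact parameter set. In one dimension they can be combined to show that pooling wins when $\beta\le2k-1$. Theorem 2 holds for every $\beta$ and for infinite mixtures with unbounded support. Its proof compares the marginal likelihoods directly, without determining the order of any of them.

Miller and Harrison (2013) showed that a DP mixture is inconsistent for the number of components within one sample. Theorems 1 and 3 concern a different quantity, the partition of the centers. It takes finitely many values, and its true value has positive prior probability. The category argument in Theorem 3 follows Freedman (1965).

## 4. COUNTEREXAMPLES

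### 4.1 The Effect of Isolated Observations

Write $q(x\mid\mathbf z)=q(\mathbf z,x)/q(\mathbf z)$, and define
$$D(x;\mathbf z)=\frac1{\beta q(x)}\max_\pi\sum_{B\in\pi}|B|\,q(x\mid\mathbf z_B).$$
This is small when $x$ is unlikely to join any component formed by $\mathbf z$.

**Lemma 1.** Let $S$ be a set of $s\ge2$ centers. Designate $K<sn$ of their observations as outliers, and use the superscript $c$ for the remaining *core* observations. Append the outliers to $\mathbf y_S^c$ in increasing order, and let $D_i$ be the value of $D$ at the $i$th step. Then
$$\frac{m(\mathbf y_S)}{\prod_{j\in S}m(\mathbf y_j)}\le\frac{m(\mathbf y_S^c)}{\prod_{j\in S}m(\mathbf y_j^c)}\left(\frac{\beta+n}{sn-K}\right)^K\prod_{i=1}^K(1+D_i).\tag{4}$$

*Proof.* In (2), a new point either forms a singleton or joins an existing block. Hence, for $\mathbf z$ of length $N$,
$$\frac{\beta q(x)}{\beta+N}\le\frac{m(\mathbf z,x)}{m(\mathbf z)}\le\frac{\beta q(x)}{\beta+N}\{1+D(x;\mathbf z)\}.$$
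Use the upper bound in the pooled sample, where $N\ge sn-K$, and the lower bound within each center, where $N\le n$. The factors $\beta q(x)$ cancel. ∎

Under (A) we have $q(x)\ge c(1+|x|)^{-r}$. Moreover, if $\bar z$ is the mean of $\mathbf z_B$, then
$$q(x\mid\mathbf z_B)\le C\exp\{-(x-\bar z)^2/6\}.\tag{5}$$
To verify (5), let $b=|B|$ and note that $h(\theta)/h(\theta')\le C(1+|\theta-\theta'|)^r$. The conditional density of $u=\theta-\bar z$ given $\mathbf z_B$ is therefore at most
$$C\sqrt b\,(1+|u|)^re^{-bu^2/2}\le C\sqrt b\,e^{-bu^2/4}.$$
Convolution with $\phi$ gives a bounded multiple of a normal density whose variance $1+2/b$ lies in $[1,3]$.

### 4.2 Proof of Theorem 1

*Construction.* Given $n_k$, put $L_k=\log n_k$, $\lambda_k=\log L_k$, and
$$T_k=\lceil L_k\lambda_k^4\rceil,\qquad\epsilon_k=L_k\lambda_k/n_k .$$
Choose $n_k\ge2^k$ increasing so quickly that $\sum_k\epsilon_k<1$, $T_{k-1}^2\le\lambda_k$, and $n_k\sum_{l>k}\epsilon_l\to0$. Let $U_k$ be uniform on the integers in $[T_k,2T_k]$, and set
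$$G_0=\Big(1-\sum_k\epsilon_k\Big)\delta_0+\sum_k\epsilon_kU_k .$$
On the support of $U_k$ we have $|\theta|/\log^5(e+|\theta|)=o(L_k)$. The $k$th term therefore contributes $n_k^{-1+o(1)}$ to the integral defining $\mathcal G_{-5}$, and so $G_0\in\mathcal G_{-5}$.

Take $n=n_k$, write $T=T_k$, and fix a set $S$ of $s\ge2$ centers. Label each observation by the term of $G_0$ that generated it. Whp no label exceeds $k$. Call the observations with label $k$ outliers. Their number in $S$ is
$$K=(1+o_P(1))\,sL\lambda .$$
Given the labels, the core observations are iid from $f_c=f_{G^c}$, where $G^c$ is supported on the integers in $[0,2\sqrt\lambda]$. Whp all the normal errors are smaller than $2\sqrt L$ in absolute value. The core then lies in $[-T/10,T/10]$ and the outliers lie in $[0.9T,3T]$.

*The core factor in (4).* Markov's inequality gives $m(\mathbf y_S^c)\le nf_c(\mathbf y_S^c)$ whp. Suppose that $G$ gives mass at least $(1-1/n)G^c(\{i\})$ to $[i,i+n^{-2}]$ for every atom $i$ of $G^c$. Then $f_G\ge(1-2/n)f_c$ on $[-T,T]$. By Lemma A.1, such $G$ have prior probability at least $\exp(-CL\sqrt\lambda)$. Hence $m(\mathbf y_j^c)\ge\exp(-CL\sqrt\lambda)f_c(\mathbf y_j^c)$, and whp the core factor is at most
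$$\exp(CL\sqrt\lambda)=\exp\{o(L\lambda)\}.$$

*The factors $1+D_i$.* Consider the step at which an outlier $x$ is appended. All earlier points lie to its left. A block consisting at least half of core points has $x-\bar z\ge0.4T$. The other blocks contain at most $2K$ points altogether.

Call $x$ *crowded* if another outlier lies within distance $\lambda$ of it. If $x$ is not crowded, then every block has $x-\bar z\ge\lambda$, and (5) gives
$$D_i\le CT^r\big(ne^{-T^2/40}+Ke^{-\lambda^2/6}\big)=o_P(1),$$
uniformly over such $x$. If $x$ is crowded, the same bound without the factor $e^{-\lambda^2/6}$ gives $\log(1+D_i)\le C\lambda$ whp.

Given the labels, the outliers are independent with density at most $C/T$. The expected number of crowded ones is thus at most $CK^2\lambda/T$. Because $K\lambda^2/T\to0$ in probability, it follows that $\sum_i\log(1+D_i)=o_P(L\lambda)$.

*Conclusion.* Lemma 1 now yields
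$$\log\frac{m(\mathbf y_S)}{\prod_{j\in S}m(\mathbf y_j)}\le-\{s\log s-o_P(1)\}L\lambda .$$
There are finitely many sets $S$, and $s\log s\ge2\log2>1$. The first assertion follows from (1).

Given $\rho$, the mixing distribution of a block $S$ has the ordinary DP mixture posterior based on $\mathbf y_S$. Lemma A.2 with $R=\lceil L^2\rceil$, applied to each $S$, proves the second assertion. ∎

### 4.3 Proof of Theorem 3

We first show that under each specification,
$$D(x;\mathbf z)\to0\quad\text{as }x\to+\infty,\tag{6}$$
uniformly over $\mathbf z$ of bounded length with bounded entries. Under (A) this follows from (5). Otherwise, write $q(x\mid\mathbf z_B)/q(x)=q(\mathbf z_B\mid x)/q(\mathbf z_B)$, where the denominator is bounded below on compact sets. Under (B), the numerator tends to zero because $\theta$ given $x$ is normal with fixed variance and diverging mean. Under (C), it is at most $\mathbb E(\sigma^{-|B|}\mid x)$. This tends to zero because $\sigma^2$ given $x$ is inverse-gamma with fixed shape and diverging scale.

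The map $G\mapsto f_G$ is continuous from the weak topology to $L^1$, so each $u_n$ is continuous. The set in the theorem is the intersection of the open sets
$$O_k=\bigcup_{n\ge k}\{u_n>1-1/k\}.$$
By Baire's theorem, it suffices to prove that each $O_k$ is dense. Fix a finitely supported $G^c$ and $0<\epsilon<1/20$. We will find $U$ such that $(1-\epsilon)G^c+\epsilon U\in O_k$.

Call the observations generated by $U$ outliers. The law of the labels and the core does not depend on $U$.

Every Kullback–Leibler neighborhood of $f_c=f_{G^c}$ has positive prior probability. Indeed, with positive probability $G$ gives nearly the correct mass to a small neighborhood of each atom, and convexity of the divergence then makes it small. For such a density, $N^{-1}\log\{m(\mathbf z)/f_c(\mathbf z)\}$ has nonnegative lower limit almost surely under iid sampling (Schwartz 1965). With Markov's inequality for the numerator, the core factor in (4) is therefore at most $e^{o_P(n)}$.

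Also $K/(sn)\to\epsilon$ in probability. Whenever all $D_i\le1/10$, the right side of (4) is thus at most $e^{o_P(n)}(2/3)^K$, where the bound does not involve $U$. Put $\delta=1/(5k)$. We can fix $n\ge k$ such that, outside an event of probability $\delta$, the inequalities $D_i\le1/10$ for all $S$ and $i$ imply $\mathbb P(\rho_{\rm sep}\mid\mathbf y)\ge1-\delta$.

Next choose $M$ such that the core observations and $Jn$ standard normal errors all lie in $[-M,M]$ with probability at least $1-\delta$. Starting from $t_0=0$, use (6) to choose $t_l>t_{l-1}+2M$ recursively so that $D(x;\mathbf z)\le1/10$ whenever $x\ge t_l-M$ and $\mathbf z$ has at most $Jn$ entries, all in $[-M,t_{l-1}+M]$.

Let $U$ be uniform on the unit-variance components with means $t_l$, $1\le l\le\lceil(Jn)^2/\delta\rceil$. With probability at least $1-\delta$, no two outliers use the same component. Outside the three exceptional events, all $D_i\le1/10$ and $\mathbb P(\rho_{\rm sep}\mid\mathbf y)\ge1-\delta$. Hence $u_n\ge1-4\delta>1-1/k$. ∎

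## 5. CONSISTENCY UNDER LIGHT TAILS

### 5.1 A Finite Description of the Posterior

Assume (A). Let $f_0=f_{G_0}$ with $G_0\in\mathcal G_8$, and put
$$R=\lceil L/\lambda^7\rceil .$$
Then $G_0(|\theta|>R/2)\le e^{-cL\lambda}$, so the results of Appendix A apply. A *sample* will mean $N$ iid draws from $f_0$, where $n\le N\le Jn$. Define
$$f^+=f+\frac1n,\qquad\ell_{\mathbf z}(f)=\sum_i\log f^+(z_i),\qquad m^+(\mathbf z)=\int e^{\ell_{\mathbf z}(f_G)}\,\Pi(dG).$$
Adding $1/n$ removes the influence of isolated observations. Lemma A.3 bounds the price of doing so: whp,
$$m(\mathbf z)\le m^+(\mathbf z)\le e^{CR\lambda}m(\mathbf z).\tag{7}$$

The following lemma, proved in Appendix B, divides the relevant mixing distributions into cells. The likelihood is nearly constant on a cell. The cost $b(A)$ of including a cell in a union bound is much smaller than its prior cost $a(A)$.

**Lemma 2.** For each large $n$ there is a nonrandom finite family of disjoint sets $A$ of mixing distributions, with $a(A)=-\log\Pi(A)<\infty$, representatives $f_A\in\{f_G:G\in A\}$, and numbers $b(A)\ge0$, such that:

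(a) $a(A)\ge L/5$, $\ b(A)\le Ca(A)/\lambda^2$, and $\sum_Ae^{-b(A)}\le2/L$.

(b) $|\log(f_A^+/f_{A'}^+)|\le C\lambda$ on $\mathbb R$ for all $A,A'$.

In addition, for a sample $\mathbf z$ the following hold whp:

(c) For all $A,A'$, all $G\in A$ and $G'\in A'$, and all $v,t\in[0,1]$ with $|v-t|\le1/n$,
$$\big|\ell_{\mathbf z}(vf_G+(1-v)f_{G'})-\ell_{\mathbf z}(tf_A+(1-t)f_{A'})\big|\le C .$$

(d) $m^+(\mathbf z)\le2\sum_A\int_Ae^{\ell_{\mathbf z}(f_G)}\,\Pi(dG)$.

### 5.2 Pooling Two Samples

**Proposition 1.** Let $\mathbf x,\mathbf x'$ be independent samples of sizes $N_1,N_2\ge n$, with $N=N_1+N_2\le Jn$. Let $\mathbf z=(\mathbf x,\mathbf x')$. Then whp
$$m(\mathbf z)\ge n^{1/(8J)}\,m(\mathbf x)\,m(\mathbf x').$$

The idea is to take the best fit to each sample. If the two fits are close, the pooled model can use just one and save prior cost. If they are far apart, their mixture has much higher likelihood on the pooled data.

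*Proof.* **Step 1: The separate fits.** By Lemma 2(a), (c), and (d),
$$m(\mathbf x)\le C\sum_Ae^{\ell_{\mathbf x}(f_A)-a(A)}\le C\max_Ae^{\ell_{\mathbf x}(f_A)-a(A)+b(A)}.$$
Let $A$ attain the maximum, and define $A'$ likewise from $\mathbf x'$. Write
$$f=f_A,\quad g=f_{A'},\quad\bar a=a(A)+a(A'),\quad\bar b=b(A)+b(A').$$
Let $t=N_1/N\in[1/J,1-1/J]$ and $u=\log(f^+/g^+)$, and put
$$P=t\ell_{\mathbf z}(f)+(1-t)\ell_{\mathbf z}(g),\qquad W=(1-t)\sum_iu(x_i)-t\sum_iu(x_i').$$
Because $\ell_{\mathbf x}(f)+\ell_{\mathbf x'}(g)=P+W$,
$$\log m(\mathbf x)+\log m(\mathbf x')\le P+W-\bar a+\bar b+C.\tag{8}$$

**Step 2: Using one fit.** Integration over $A$ gives $\log m^+(\mathbf z)\ge\ell_{\mathbf z}(f)-a(A)-C$, and similarly for $A'$. Averaging the two bounds with weights $t$ and $1-t$,
$$\log m^+(\mathbf z)\ge P-(1-1/J)\bar a-C.\tag{9}$$

**Step 3: Mixing the fits.** Define
$$\Delta=\ell_{\mathbf z}(tf+(1-t)g)-P=\sum_i\psi(u(z_i)),\qquad\psi(u)=\log(te^u+1-t)-tu .$$
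Apply (3) with $\gamma=\gamma'=\beta$ on the event $\{G\in A,\ G'\in A',\ t\le V\le t+1/n\}$. By Lemma 2(c),
$$\Pi_{2\beta}\{\ell_{\mathbf z}(f_G)\ge P+\Delta-C\}\ge cn^{-1}e^{-\bar a}.$$
Lemma A.4 transfers this bound to $\Pi_\beta$. Since $\bar a\ge2L/5$, we obtain
$$\log m^+(\mathbf z)\ge P+\Delta-2\bar a-CL\ge P+\Delta-C_1\bar a\tag{10}$$
for a fixed constant $C_1\ge1$. Set $\eta=1/(2JC_1)$. Averaging (9) and (10) with weights $1-\eta$ and $\eta$ gives
$$\log m^+(\mathbf z)\ge P+\eta\Delta-\Big(1-\frac1{2J}\Big)\bar a-C.\tag{11}$$

**Step 4: The fluctuation $W$.** For the moment, let $A,A'$ be any nonrandom pair of cells. The function $\psi$ is convex, with $\psi(0)=\psi'(0)=0$, $|\psi'|\le1$, and $\psi''\ge c$ on $[-1,1]$. By Lemma 2(b), it follows that
$$cu^2/\lambda\le\psi(u)\le|u| .$$
The variable $W-\eta\Delta$ is a sum of $N$ independent terms, the $i$th bounded in absolute value by $2|u(z_i)|$. Also $\mathbb EW=0$. Take $\xi=c'/\lambda$ with $c'$ a small enough constant. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives
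$$\mathbb Ee^{\xi(W-\eta\Delta)}\le\exp\big[N\{-\xi\eta\,\mathbb E\psi(u)+4\xi^2\,\mathbb Eu^2\}\big]\le1 .$$
Thus $W-\eta\Delta>\bar b/\xi$ with probability at most $e^{-\bar b}$. By Lemma 2(a), whp
$$W\le\eta\Delta+C\lambda\bar b\tag{12}$$
simultaneously for all pairs of cells, including the pair selected in Step 1.

**Step 5: Conclusion.** Combining (7), (8), (11), (12), and Lemma 2(a),
$$\log\frac{m(\mathbf z)}{m(\mathbf x)m(\mathbf x')}\ge\frac{\bar a}{2J}-C\lambda\bar b-CR\lambda\ge\bar a\Big(\frac1{2J}-\frac C\lambda\Big)\ge\frac L{8J}.\qquad∎$$

### 5.3 Proof of Theorem 2

Suppose that $\rho$ is a proper refinement of $\rho_0$. Merge its blocks two at a time until $\rho_0$ is reached. By Proposition 1 and (1), the posterior odds of $\rho$ against $\rho_0$ are at most $Cn^{-1/(8J)}$ whp.

Any other $\rho\ne\rho_0$ joins two centers with different mixing distributions, and hence different densities. Choose a Borel set whose true probabilities in these centers differ by $2\epsilon>0$. Let $E$ be the event that its two empirical frequencies differ by more than $\epsilon$. Then $E$ holds whp. Under the joint density $\prod_{S\in\rho}m(\mathbf y_S)$, however, Hoeffding's inequality gives $E$ probability at most $2e^{-cn}$. By Markov's inequality, whp
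$$\prod_{S\in\rho}m(\mathbf y_S)\le e^{-cn/2}\prod_jf_{G_{0j}}(\mathbf y_j).$$
Lemma A.2(i) bounds the corresponding product for $\rho_0$ below by $\exp(-L^C)\prod_jf_{G_{0j}}(\mathbf y_j)$. Summing over the finitely many partitions completes the proof. ∎

## 6. DISCUSSION

Under specification (A), the tail conditions that guarantee correct clustering of the centers end at the exponential scale. Beyond it, the NDP can estimate every density almost parametrically and still be nearly certain that identical centers differ. The error also affects estimates of the partition under a pairwise loss, because every probability of joint classification tends to zero.

The results have several limits.

- The failures occur along subsequences, and the sample sizes in the constructions are very large.
- The classes $\mathcal G_a$ with $-5<a<8$, which include exactly exponential tails, are not decided.
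- Under (B) and (C) we prove that failure occurs, but we do not locate a threshold.
- We keep $\beta$ and $H$ fixed. A hyperprior on $\beta$ changes the cost of opening a component and requires a separate analysis.

The argument of Lemma 1 rests on a new component being less likely in a larger sample. Models with shared atoms have this feature too, so it would be useful to know whether the remedies for false merging are also vulnerable to false separation.

## APPENDIX A: MARGINAL LIKELIHOOD BOUNDS

Assume (A), and use the notation $f^+$, $\ell_{\mathbf z}$, $m^+$ of Section 5.1. Let $\mathbf z$ consist of $N\in[n,Jn]$ iid draws from $f_0=f_{G_0}$. Let $R$ be an integer such that
$$L^{2/3}\le R\le2L^2,\qquad G_0(|\theta|>R/2)\le n^{-4}.$$
Whp all observations lie in $I=[-R,R]$. Fourier inversion and Plancherel's identity show that every normal location mixture $f$ satisfies
$$\|f^{(k)}\|_\infty\le k^{k/2},\qquad\|f^{(k)}\|_2\le k^{k/2}\qquad(k\ge0,\ 0^0=1).\tag{A.1}$$
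The first two lemmas are versions of standard arguments (Ghosal and van der Vaart 2001), adapted to our baseline measure.

**Lemma A.1.** Let $0<\gamma\le\beta$, and let $A_1,\dots,A_k$ be disjoint sets with $a\le\gamma H(A_l)\le1$. Let $p_l\ge0$ satisfy $\sum_lp_l\le1-\epsilon$, and put $\delta=\epsilon/(k+1)$. Then
$$\Pi_\gamma\{G(A_l)\ge p_l\text{ for all }l\}\ge c\,\delta^\beta(a\delta/e)^k,$$
where $c$ depends only on $\beta$.

*Proof.* Represent the masses of the $A_l$ and of the complement of their union as normalized independent gamma variables $\xi_1,\dots,\xi_k,\xi_0$. If $\xi_l\in[p_l,p_l+\delta]$ for $l\ge1$ and $\xi_0\le\delta$, then the total is at most 1, so $G(A_l)\ge p_l$. Each $\xi_l$ with $l\ge1$ has density at least $a/e$ on $(0,1]$, and $\mathbb P(\xi_0\le\delta)\ge c\delta^\beta$. ∎

**Lemma A.2.** There is a constant $\kappa\ge2$ such that, with
$$\mathcal B=\{G:n\,d_H^2(f_G,f_0)\le L^{\kappa+1}\},$$
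the following hold whp:

(i) $m(\mathbf z)\ge\exp(-L^\kappa)f_0(\mathbf z)$.

(ii) $\sup_{G\notin\mathcal B}e^{\ell_{\mathbf z}(f_G)}\le\exp(-L^{\kappa+1}/2)f_0(\mathbf z)$.

*Proof.* Let $k_0=\lceil R^2L\rceil$. By (A.1), a mixture differs on $I$ from its Taylor polynomial at 0 of degree $k_0-1$ by at most $(eR/\sqrt{k_0})^{k_0}\le n^{-4}$. The coefficients are at most 1 in absolute value.

(i) Apply Carathéodory's theorem to the Taylor coefficients, with $G_0$ conditioned on $I$. This gives a distribution $G'$ on $I$ with at most $k_0+1$ atoms and $|f_{G'}-f_0|\le3n^{-4}$ on $I$. Divide $I$ into intervals of length $n^{-3}$. If $G$ gives each of them at least $1-1/n$ times its $G'$ mass, then
$$f_G\ge(1-1/n)(f_0-2n^{-3})\quad\text{on }I .$$
By Lemma A.1, applied to the intervals charged by $G'$, this has prior probability at least $e^{-Ck_0L}$. Whp $f_0(z_i)\ge n^{-2}$ for all $i$, because $2RN/n^2\to0$. Then $f_G(\mathbf z)\ge cf_0(\mathbf z)$, which proves (i) for large $\kappa$.

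(ii) Round the Taylor coefficients. This covers $\{f_G:G\notin\mathcal B\}$ by at most $\exp(L^C)$ balls of radius $1/n$ in the supremum norm on $I$, with centers in that set and with $C$ free of $\kappa$. Take $\kappa\ge C$. For a center $g$, put $\tilde g=g+(2/n)1_I$. Since $d_H^2(\tilde g,g)\le4R/n$,
$$\int\sqrt{\tilde gf_0}=1+\frac{2R}n-\frac12d_H^2(\tilde g,f_0)\le1-0.4\,\frac{L^{\kappa+1}}n .$$
Markov's inequality for the square root of the likelihood ratio gives
$$\mathbb P\big\{\tilde g(\mathbf z)>e^{-L^{\kappa+1}/2}f_0(\mathbf z)\big\}\le\exp(-0.15L^{\kappa+1}).$$
Every $f$ in the ball satisfies $f^+\le\tilde g$ on $I$, so a union bound finishes the proof. ∎

**Lemma A.3.** Whp, $m^+(\mathbf z)\le e^{CR\lambda}m(\mathbf z)$.

*Proof.* Let $\gamma=\beta L^{-\kappa-1}$. By (3), a draw from $\Pi_{\beta+\gamma}$ can be written as $(1-V)G+VG'$, with independent $G\sim\Pi_\beta$, $G'\sim\Pi_\gamma$, and $V\sim\mathsf{beta}(\gamma,\beta)$.

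By Lemma A.1, with probability at least $e^{-CR\lambda}$ the measure $G'$ gives mass at least $1/(4R)$ to each of the $2R$ unit intervals forming $I$. In that case $f_{G'}\ge\phi(1)/(4R)\ge1/(20R)$ on $I$. The event $20R/n\le V\le40R/n$ has probability at least $c\gamma$. On both events,
$$(1-V)f_G+Vf_{G'}\ge(1-40R/n)f_G^+\quad\text{on }I .$$
Therefore $m_{\beta+\gamma}(\mathbf z)\ge e^{-CR\lambda}m^+(\mathbf z)$ whp.

It remains to return to precision $\beta$. Put $s=\log_2(1+\gamma/\beta)\le2L^{-\kappa-1}$. Hölder's inequality in (2), together with $(\beta+\gamma)_N\ge(\beta)_N$, gives
$$\frac{m_{\beta+\gamma}(\mathbf z)}{m_\beta(\mathbf z)}\le\left\{\frac{(2\beta)_N\,m_{2\beta}(\mathbf z)}{(\beta)_N\,m_\beta(\mathbf z)}\right\}^s .$$
Here $(2\beta)_N/(\beta)_N\le CN^\beta$. Whp $m_{2\beta}(\mathbf z)\le nf_0(\mathbf z)$ by Markov's inequality, and Lemma A.2(i) holds. The right side is then at most 2. ∎

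**Lemma A.4.** For every fixed $\mathbf z$ of length at most $Jn$ and every real $s$,
$$\Pi_\beta\{\ell_{\mathbf z}(f_G)\ge s-2J\}\ge cn^{-4\beta}\,\big[\Pi_{2\beta}\{\ell_{\mathbf z}(f_G)\ge s\}\big]^2 .$$

*Proof.* Draw $G\sim\Pi_\gamma$, and then $\theta_1,\dots,\theta_M$ iid from $G$, where $M=n^4$. Let $P_\gamma$ be the marginal law of the $\theta_i$, and put $\hat f=M^{-1}\sum_i\phi_{\theta_i}$.

Fourier inversion bounds the conditional mean of $\|\hat f-f_G\|_\infty$ given $G$ by $(2\pi M)^{-1/2}$. Given the $\theta_i$, we have $G\sim\mathsf{DP}(\gamma H+\sum_i\delta_{\theta_i})$, and the same calculation gives the bound $(2\pi)^{-1/2}(M^{-1/2}+2\gamma/M)$. Under either conditioning, $\|\hat f-f_G\|_\infty\le n^{-2}$ with probability at least $1/2$. When this occurs, $|\ell_{\mathbf z}(\hat f)-\ell_{\mathbf z}(f_G)|\le J$. For $E=\{\ell_{\mathbf z}(\hat f)\ge s-J\}$, it follows that
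$$P_{2\beta}(E)\ge\tfrac12\Pi_{2\beta}\{\ell_{\mathbf z}\ge s\},\qquad\Pi_\beta\{\ell_{\mathbf z}\ge s-2J\}\ge\tfrac12P_\beta(E).$$
If $k$ is the number of distinct $\theta_i$, then $dP_{2\beta}/dP_\beta=2^k(\beta)_M/(2\beta)_M$. Its second moment under $P_\beta$ is $(\beta)_M(4\beta)_M/(2\beta)_M^2\le CM^\beta$. The Cauchy–Schwarz inequality gives $P_{2\beta}(E)^2\le Cn^{4\beta}P_\beta(E)$. ∎

## APPENDIX B: LOCAL GEOMETRY OF THE PRIOR

This appendix proves Lemma 2. We take $R=\lceil L/\lambda^7\rceil$ and keep $I$, $\kappa$, and the convex set $\mathcal B$ from Appendix A. We also write $f\in\mathcal B$ when $f=f_G$ with $G\in\mathcal B$. Define a Hilbert norm by
$$\|g\|^2=\int g^2w_0,\qquad w_0=\frac{n\omega}{f_0^+},\qquad\omega(x)=e^{-L(|x|-R)_+}.$$
Splitting the mixing integral at $|x-\theta|=2\sqrt L$ shows that every mixture satisfies
$$|f'|\le2\sqrt L\,f^+.\tag{B.1}$$
In particular, $w_0\le n^2$ and $|w_0'|\le2Lw_0$ almost everywhere.

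### B.1 Regularity of the Likelihood

The first lemma adapts a recursion on derivatives used by Jiang and Zhang (2009).

**Lemma B.1.** Let $w$ be locally Lipschitz, with $0<w\le n^2$ and $|w'|\le2Lw$ almost everywhere. Let $g$ be a difference of two mixtures, and put $v=g\sqrt w$. Then
$$\|v'\|_2+\|v\|_\infty\le C(L^2\|v\|_2+1/n).$$

*Proof.* Assume $g\neq0$, and let $a_k=\|g^{(k)}\sqrt w\|_2$. By (A.1), $0<a_k\le2nk^{k/2}$. Integration by parts gives
$$a_k^2\le a_{k-1}a_{k+1}+2La_{k-1}a_k,\qquad\text{that is,}\qquad\frac{a_{k+1}}{a_k}\ge\frac{a_k}{a_{k-1}}-2L .$$
If $a_1>3L^2a_0$, then $a_k/a_{k-1}\ge L^2$ for all $k\le k_1=\lceil L\rceil$. Hence $a_1\le2nk_1^{k_1/2}L^{-2(k_1-1)}\le1/n$. In either case $a_1\le3L^2a_0+1/n$. Finally, $\|v'\|_2\le a_1+La_0$ and $\|v\|_\infty^2\le\|v\|_2^2+\|v'\|_2^2$. ∎

For $f\in\mathcal B$, apply the lemma to $g=f-f_0$ and $w=2n/(f^++f_0^+)$. Here $\|v\|_2^2\le4n\,d_H^2(f,f_0)$, so pointwise
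$$(nf^+-nf_0^+)^2\le L^C(nf^++nf_0^+).$$
Both $nf^+$ and $nf_0^+$ are at least 1. Consequently, uniformly over $f\in\mathcal B$,
$$L^{-C}\le f^+/f_0^+\le L^C\ \text{ on }\mathbb R,\qquad\|f-f_0\|\le L^C.\tag{B.2}$$

**Lemma B.2.** There is a constant $C_0$ such that whp, for all $f,g\in\mathcal B$,
$$|\ell_{\mathbf z}(f)-\ell_{\mathbf z}(g)|\le L^{C_0}\|f-g\|+N\Big|\int_I(f-g)\Big|+1 .$$

*Proof.* Let $f_t=g+t(f-g)\in\mathcal B$, $u=(f-g)/f_t^+$, and $\nu=\sum_i\delta_{z_i}-Nf_0\,dx$. When all $z_i\in I$,
$$\frac d{dt}\ell_{\mathbf z}(f_t)=N\int_I(f-g)+N\int_I\frac{(f-g)(f_0-f_t-1/n)}{f_t^+}+\int_Iu\,d\nu .$$
By (B.2) and the Cauchy–Schwarz inequality, the second term is at most
$$L^C\|f-g\|\big(\|f_0-f_t\|+\sqrt{2R}\big)\le L^{C'}\|f-g\|$$
in absolute value.

For the third term, let $\Xi(x)=\int_{[-R,x]}(nf_0^+)^{-1/2}d\nu$. For $x\in I$ it has mean zero and variance at most $2JR$. Thus whp $|\Xi(R)|+\|\Xi\|_{L^2(I)}\le L^2$, an event that does not involve $f$ or $g$. On $I$, put
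$$v=u\sqrt{nf_0^+}=(f-g)\sqrt{w_0}\;f_0^+/f_t^+ .$$
The ratio $f_0^+/f_t^+$ and its derivative are bounded by $L^C$, by (B.1) and (B.2). Lemma B.1 therefore gives
$$\Big|\int_Iu\,d\nu\Big|=\Big|v(R)\Xi(R)-\int_Iv'\,\Xi\Big|\le L^C(\|f-g\|+1/n).$$
Integrating over $t\in[0,1]$ proves the lemma. ∎

### B.2 A Projection Inequality

For a finite set $\mathcal T\subset\mathbb R$, let $V_{\mathcal T}$ be the linear span of $\{\phi_t:t\in\mathcal T\}$. Distances refer to $\|\cdot\|$. The proof below combines the integration device in von Golitschek's (1983) proof of the Müntz theorem with the following case of the inequality of Brascamp and Lieb (1976). If a finite measure $\mu$ has density $\phi$ times a log-concave function, then $\min_c\int(u-c)^2d\mu\le\int(u')^2d\mu$ for smooth $u\in L^2(\mu)$.

**Lemma B.3.** If $\theta'\notin\mathcal T$, then for every $\theta$,
$$\operatorname{dist}(\phi_\theta,V_{\mathcal T\cup\{\theta'\}})\le|\theta-\theta'|\operatorname{dist}(\phi_\theta,V_{\mathcal T}).$$

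*Proof.* The function
$$f_0^+(x)/\phi(x)=\int e^{tx-t^2/2}G_0(dt)+1/\{n\phi(x)\}$$
is log-convex, and $\omega$ is log-concave. Hence $\phi_{\theta'}^2w_0$ equals $\phi$ times a log-concave function.

Let $g=\phi_\theta-\sum_{t\in\mathcal T}c_t\phi_t$ be the residual of $\phi_\theta$ after projection onto $V_{\mathcal T}$, and define
$$\tilde g=\phi_\theta-\sum_{t\in\mathcal T}c_t\,\frac{\theta-\theta'}{t-\theta'}\,\phi_t .$$
Because $(\phi_t/\phi_{\theta'})'=(t-\theta')\phi_t/\phi_{\theta'}$, we have $(\tilde g/\phi_{\theta'})'=(\theta-\theta')g/\phi_{\theta'}$. The Brascamp–Lieb inequality with density $\phi_{\theta'}^2w_0$ now gives $\min_c\|\tilde g-c\phi_{\theta'}\|\le|\theta-\theta'|\,\|g\|$. ∎

### B.3 Prior Probabilities

Set $\delta=L^{-C_0}$ and $k_*=\lfloor L^{\kappa+2}\rfloor$. Let $k(G)$ be the least $k\ge1$ such that $\operatorname{dist}(f_G,V_{\mathcal T})<\delta$ for some $\mathcal T\subset[-2R,2R]$ with $|\mathcal T|\le k$. Put $k(G)=\infty$ if there is none.

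**Lemma B.4.** We have $\Pi(\mathcal B)\le n^{-1/5}$. For $k\le k_*$,
$$\Pi\{G\in\mathcal B,\ k(G)>k\}\le\exp\Big(CL+Ck\lambda-\frac{k^2}{24R}\Big).\tag{B.3}$$

*Proof.* Since $\int f_G(x)\cos x\,dx=e^{-1/2}\int\cos\theta\,dG$, membership in $\mathcal B$ confines $\int\cos\theta\,dG$ to an interval of length $\epsilon=L^C/\sqrt n$. Write $G=V\delta_\theta+(1-V)G'$ with independent $V\sim\mathsf{beta}(1,\beta)$, $\theta\sim H$, and $G'\sim\Pi$ (Sethuraman 1994). Modulo $2\pi$, the variable $\theta$ has a bounded density. Thus $\cos\theta$ falls in any interval of length $\epsilon/V$ with probability at most $C\sqrt{\epsilon/V}$. As $\mathbb EV^{-1/2}<\infty$, we get $\Pi(\mathcal B)\le C\sqrt\epsilon\le n^{-1/5}$.

We prove (B.3) in three steps.

*Reduction to finitely many atoms.* Write $G=\mu/|\mu|$, where $\mu=\sum_js_j\delta_{\theta_j}$ is the gamma process with Poisson intensity $\beta s^{-1}e^{-s}ds\,H(d\theta)$. The total mass $|\mu|$ is independent of $G$. At the cost of a factor $Cn$, we may therefore intersect our event with $\{1\le|\mu|\le1+1/n\}$. On that intersection, (B.2) and $\|f_0\|\le\sqrt n$ give
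$$\Big\|\sum_js_j\phi_{\theta_j}-f_0\Big\|\le L^C.\tag{B.4}$$

Let $\tau$ be the largest power of 2 not exceeding $n^{-3}$. Call an atom *active* if $\tau\le s_j<2$ and $|\theta_j|\le2R$. The number of active atoms is Poisson with mean at most $CL$. It exceeds $M=\lceil L^{2\kappa+4}\rceil$ with probability at most $e^{-M}$. The total mass $Z$ of the atoms smaller than $\tau$ satisfies $\mathbb Ee^{n^3Z}\le e^{2\beta}$, so $\mathbb P(Z>n^{-2})\le e^{2\beta-n}$. Because $M\ge k^2$, both exceptional events can be absorbed into (B.3).

We always have $\|\phi_\theta\|\le n$. For $|\theta|>2R$, splitting the integral at $|x|=3R/2$ gives
$$\|\phi_\theta\|^2\le n^2(e^{-R^2/8}+e^{-LR/2})\le n^{-2}.$$
On the remaining event, the inactive atoms thus contribute at most $3/n$ in norm.

*A greedy ordering.* Condition on the inactive atoms, on the locations of the active atoms, and on the dyadic intervals $[\sigma_j,2\sigma_j)$ containing their sizes. The locations are almost surely distinct. The ratios $x_j=s_j/\sigma_j$ are conditionally independent, with densities at most $2e$ on $[1,2)$.

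Put $v_j=\sigma_j\phi_{\theta_j}$. Order these vectors by always selecting one farthest from the span of those already selected. The distances
$$d_j=\operatorname{dist}\big(v_j,\operatorname{span}(v_1,\dots,v_{j-1})\big)$$
are nonincreasing and are fixed by the conditioning. Set $d_j=0$ beyond the last atom. If $k(G)>k$, then $\delta\le2Md_{k+1}+3/n$. We need therefore consider only configurations with $d_{k+1}\ge L^{-C}$.

Divide $[-2R,2R]$ into $12R$ intervals of length $1/3$. Among any $12R+1$ consecutive indices there are $i<j$ whose locations lie in the same interval. By Lemma B.3 and the greedy rule,
$$d_j\le\operatorname{dist}\big(v_j,\operatorname{span}(v_1,\dots,v_i)\big)\le\tfrac13\operatorname{dist}\big(v_j,\operatorname{span}(v_1,\dots,v_{i-1})\big)\le d_i/3 .$$
Hence $d_{l+12R}\le d_l/e$ for every $l$, and
$$\prod_{j\le k}d_j\ge d_{k+1}^k\exp\Big(\sum_{j\le k}\Big\lfloor\frac{k+1-j}{12R}\Big\rfloor\Big)\ge\exp\Big(\frac{k^2}{24R}-Ck\lambda\Big).$$

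*A volume bound.* Condition also on $x_j$ for $j>k$. By Gram–Schmidt orthogonalization, the set of $(x_1,\dots,x_k)$ satisfying (B.4) has Lebesgue measure at most $(2L^C)^k/\prod_{j\le k}d_j$. Multiplying by the density bound $(2e)^k$ and by the factor $Cn$ proves (B.3). ∎

### B.4 Proof of Lemma 2

Let $\mathcal B_k=\{G\in\mathcal B:k(G)=k\}$ for $1\le k\le k_*$. We claim that
$$-\log\Pi(\mathcal B_k)\ge\max(L/5,\ ck\lambda^3).\tag{B.5}$$
For $k\le L/\lambda^3$, this follows from $\Pi(\mathcal B)\le n^{-1/5}$. For larger $k$, apply (B.3) with $k-1$. The choice of $R$ gives $(k-1)^2/(24R)\ge ck\lambda^4$, whereas $CL+Ck\lambda\le Ck\lambda^3$.

Next we cover $\mathcal B_k$. Local entropy bounds for finite mixtures were obtained by Gassiat and van Handel (2014). We need one for an arbitrary $f_0$ and a norm that varies with $n$, and Lemma B.3 supplies it.

If $g\in V_{\mathcal T\cup\{\theta\}}$ and $\theta'\notin\mathcal T$, that lemma gives
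$$\operatorname{dist}(g,V_{\mathcal T\cup\{\theta'\}})\le|\theta-\theta'|\operatorname{dist}(g,V_{\mathcal T})\le|\theta-\theta'|\,\|g\| .$$
Suppose that $g$ uses at most $2k$ locations in $[-2R,2R]$ and that $\|g\|\le L^C$. Move the locations one at a time to distinct points of a grid of mesh $\zeta$, projecting after each move. Each move has length at most $(2k+1)\zeta$, and projection does not increase the norm. The total error is at most $\delta/2$ if $\zeta=L^{-C'}$ with $C'$ large.

There are at most $e^{Ck\lambda}$ possible sets of grid points. In each corresponding space, which has dimension at most $2k$, the ball of radius $L^C$ is covered by $e^{Ck\lambda}$ balls of radius $\delta/2$. All such $g$ are thus covered by $e^{Ck\lambda}$ balls of radius $\delta$.

Every $f\in\mathcal B_k$ has a $k$-term approximation within distance $\delta$. By (B.2), the difference between this approximation and a fixed one is a function $g$ of the kind just considered. Hence $\mathcal B_k$ is covered by $e^{Ck\lambda}$ balls of radius $2\delta$. Moreover, on $\mathcal B$,
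$$n\int_{I^c}f\le2n\int_{I^c}f_0+2n\,d_H^2(f,f_0)\le L^C .$$
Subdivide according to the integer part of $n\int_{I^c}f$. This partitions $\mathcal B_k$ into at most $e^{C_2k\lambda}$ measurable cells, within each of which
$$\|f-g\|\le4\delta,\qquad n\Big|\int_I(f-g)\Big|\le1.\tag{B.6}$$
Discard the cells of prior probability zero, choose any representatives, and set $b(A)=(C_2+1)k\lambda$ for $A\subset\mathcal B_k$.

Part (a) follows from (B.5) and $\sum_{k\ge1}e^{-k\lambda}\le2/L$. Part (b) follows from (B.2).

For (c), both mixtures lie in $\mathcal B$. By (B.2) and (B.6), they differ by at most $4\delta+L^C/n$ in norm, and their integrals over $I$ differ by at most $2/n$. Lemma B.2 then applies.

For (d), let $\mathcal E=\{G\in\mathcal B:k(G)>k_*\}$. By (B.3), $\Pi(\mathcal E)\le\exp(-L^{\kappa+1})$. Therefore
$$\mathbb E\left[1\{\mathbf z\in I^N\}\int_{\mathcal E}\frac{e^{\ell_{\mathbf z}(f_G)}}{f_0(\mathbf z)}\,\Pi(dG)\right]\le\Pi(\mathcal E)\Big(1+\frac{2R}n\Big)^N\le e^{2JR-L^{\kappa+1}} .$$
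Markov's inequality and Lemma A.2(ii) show that whp $\mathcal E\cup\mathcal B^c$ contributes at most $2\exp(-L^{\kappa+1}/2)f_0(\mathbf z)$ to $m^+(\mathbf z)$. By Lemma A.2(i), this is less than $m^+(\mathbf z)/2$. ∎

## REFERENCES

Ascolani, F. (2026), "Posterior Concentration and Adaptation of the Mixing Measure in Dirichlet Process Mixtures," arXiv:2606.29109.

Beraha, M., Guglielmi, A., and Quintana, F. A. (2021), "The Semi-Hierarchical Dirichlet Process and Its Application to Clustering Homogeneous Distributions," *Bayesian Analysis*, 16, 1187–1219; appendixes in arXiv:2005.10287.

Borgwardt, K. M., and Ghahramani, Z. (2009), "Bayesian Two-Sample Tests," arXiv:0906.4032.

Brascamp, H. J., and Lieb, E. H. (1976), "On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems, Including Inequalities for Log Concave Functions, and With an Application to the Diffusion Equation," *Journal of Functional Analysis*, 22, 366–389.

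Camerlenghi, F., Dunson, D. B., Lijoi, A., Prünster, I., and Rodríguez, A. (2019), "Latent Nested Nonparametric Priors" (with discussion), *Bayesian Analysis*, 14, 1303–1356.

Denti, F., Camerlenghi, F., Guindani, M., and Mira, A. (2023), "A Common Atoms Model for the Bayesian Nonparametric Analysis of Nested Data," *Journal of the American Statistical Association*, 118, 405–416.

Ferguson, T. S. (1973), "A Bayesian Analysis of Some Nonparametric Problems," *The Annals of Statistics*, 1, 209–230.

Freedman, D. A. (1965), "On the Asymptotic Behavior of Bayes Estimates in the Discrete Case II," *The Annals of Mathematical Statistics*, 36, 454–456.

Gassiat, E., and van Handel, R. (2014), "The Local Geometry of Finite Mixtures," *Transactions of the American Mathematical Society*, 366, 1047–1072.

Ghosal, S., and van der Vaart, A. W. (2001), "Entropies and Rates of Convergence for Maximum Likelihood and Bayes Estimation for Mixtures of Normal Densities," *The Annals of Statistics*, 29, 1233–1263.

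Hairault, A., Robert, C. P., and Rousseau, J. (2022), "Evidence Estimation in Finite and Infinite Mixture Models and Applications," arXiv:2205.05416.

Holmes, C. C., Caron, F., Griffin, J. E., and Stephens, D. A. (2015), "Two-Sample Bayesian Nonparametric Hypothesis Testing," *Bayesian Analysis*, 10, 297–320.

Jiang, W., and Zhang, C.-H. (2009), "General Maximum Likelihood Empirical Bayes Estimation of Normal Means," *The Annals of Statistics*, 37, 1647–1684.

Lijoi, A., Prünster, I., and Rebaudo, G. (2023), "Flexible Clustering via Hidden Hierarchical Dirichlet Priors," *Scandinavian Journal of Statistics*, 50, 213–234.

Lo, A. Y. (1984), "On a Class of Bayesian Nonparametric Estimates, I: Density Estimates," *The Annals of Statistics*, 12, 351–357.

Lock, E. F., and Dunson, D. B. (2015), "Shared Kernel Bayesian Screening," *Biometrika*, 102, 829–842.

Miller, J. W., and Harrison, M. T. (2013), "A Simple Example of Dirichlet Process Mixture Inconsistency for the Number of Components," in *Advances in Neural Information Processing Systems 26*.

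Rodríguez, A., Dunson, D. B., and Gelfand, A. E. (2008), "The Nested Dirichlet Process" (with discussion), *Journal of the American Statistical Association*, 103, 1131–1154.

Schwartz, L. (1965), "On Bayes Procedures," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 4, 10–26.

Sethuraman, J. (1994), "A Constructive Definition of Dirichlet Priors," *Statistica Sinica*, 4, 639–650.

von Golitschek, M. (1983), "A Short Proof of Müntz's Theorem," *Journal of Approximation Theory*, 39, 394–395.
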